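# A NOTE ON THE PARAMETRIC PRIOR IMPLIED BY A GAUSSIAN PROCESS PRIOR

Claude

*Autonomous unpublished manuscript*

We condition a Gaussian process prior on a shrinking neighborhood of a smooth compact parametric model, and find the limiting prior on the parameter. A part of the model of positive volume is assumed to lie in the Cameron–Martin space. For every Gaussian prior on a Hilbert space the limit is the Onsager–Machlup weight times Riemannian volume, which in white-noise regression is Jeffreys' prior. For Brownian motion and related processes, all the $L^q$ norms with $2\le q<\infty$ give this same limit, although in finite dimensions they disagree. For processes with a spatially homogeneous small-ball constant, the uniform norm gives instead a Jacobian of the kind used in generalized fiducial inference. For a Brownian prior on densities, the Prohorov metric makes the prior collapse onto the minimizers of an explicit functional.

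*AMS subject classifications.* Primary 62F15, 62G99; secondary 60G15, 60D05.

*Key words and phrases.* Nonparametric Bayes models, Borel paradox, Jeffreys' prior, small-ball probabilities, tube formula.

**0. Introduction.** A statistician who adopts a parametric model $\{\omega_\theta\}$ seldom believes it exactly. Krasker (1984) regarded the model and a prior on $\theta$ as a substitute for a "true" prior on a much larger space $\Omega$. He gave conditions under which a good substitute for the prior yields a good substitute for the posterior. It remains to say which prior on $\theta$ should be used. A direct way to express the belief that the model is nearly right is to take a nonparametric prior and condition it on lying within $\delta$ of the model. Does a prior on $\theta$ emerge as $\delta\to0$? If so, what is it, and how does it depend on the distance used?

In finite dimensions the answer is classical and exhibits the Borel paradox. Condition a standard normal vector in the plane on lying within $\ell^q$-distance $\delta$ of the unit circle. The limiting density of the angle is proportional to $\|(\cos\theta,\sin\theta)\|_{q'}$, where $1/q+1/q'=1$, so each $q$ gives a different prior. This calculation multiplies a prior density by the cross-section of a tube. In a function space neither factor is available.

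We show that the limit nevertheless exists for large classes of Gaussian priors, and we find the exact asymptotic ratio of the probability of the tube to that of a ball. For example, let the prior be Brownian motion and let $\omega_\theta(t)$ be a smooth one-parameter family. The limiting density is proportional to

$$
\exp\Big\{-\tfrac12\int(\partial_t\omega_\theta)^2dt\Big\}\times
\begin{cases}\|\partial_\theta\omega_\theta\|_2 &\text{for the } L^q \text{ norm, whenever } 2\le q<\infty,\\ \|\partial_\theta\omega_\theta\|_1 &\text{for the uniform norm.}\end{cases}
$$

Thus the paradox disappears over a whole range of norms, and the common factor is Jeffreys' prior for regression in white noise. Propositions 1 and 2 give the general results, for any number of parameters. Proposition 3 returns to Krasker's setting of independent observations from an unknown density. There the paradox can be far worse than in finite dimensions: for one Brownian prior, the Kolmogorov metric gives a positive density for $\theta$, while the Prohorov metric can give a point mass.

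Earlier work covers the two ends of the problem. A model consisting of finitely many points is handled by the Onsager–Machlup formula (Borell, 1977; Dashti, Law, Stuart and Voss, 2013). Surfaces of finite *codimension* in Wiener space were treated by Airault and Malliavin (1988) and, with tubes in the Cameron–Martin norm, by Taylor and Vadlamani (2013). In finite dimensions the Riemannian factor comes from Weyl's (1939) tube formula, and Dawid and Lauritzen (2001) proposed it as a rule for passing to a submodel. The finite-dimensional analogues of both our factors appear in Hannig, Iyer, Lai and Lee (2016). We know of no earlier tube formula of this kind for a curved model of finite dimension and infinite codimension. The failure of the density theorem for Gaussian measures (Preiss, Riss and Tišer, 2021) shows that finite-dimensional analogy is not a safe guide here.

**I. Formal setup and notation.** Let $\Omega$ be an infinite-dimensional separable Banach space, and let $X$ have a centered Gaussian law $P$ with support $\Omega$. (A nonzero mean can be absorbed into the model.) Write $B_\delta$ for the open ball of radius $\delta$ about 0, and put

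$$\phi(\delta)=-\log P(B_\delta),\qquad Q_\delta=P(\cdot\mid B_\delta).$$

Throughout, $Z$ has law $Q_\delta$, and $c,C$ are positive constants that do not depend on $\delta$.

The Cameron–Martin space $H$ is dense in $\Omega$. Each $h\in H$ determines a measurable linear functional $\hat h$, of variance $|h|_H^2$, such that

$$P(h+D)=e^{-|h|_H^2/2}\int_De^{-\hat h}\,dP. \tag{1.1}$$

For symmetric $D$ this is at least $e^{-|h|_H^2/2}P(D)$. See Bogachev (1998) for background. We use four further facts.

(F1) $P$ is log-concave (Borell, 1974). Hence $\phi$ is convex and continuous, and translation does not increase the probability of a symmetric convex set (Anderson's inequality).

(F2) $P(D\cap D')\ge P(D)P(D')$ for symmetric convex Borel sets $D,D'$ (Royen, 2014).

(F3) $\phi(e^t)$ is convex in $t$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Since $P(B_\delta)=O(\delta^n)$ for every $n$, it follows that $P(B_{a\delta})/P(B_\delta)\to0$ for each $a<1$. In particular $\|Z\|/\delta\to1$ in probability.

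(F4) If $h\in H$, then $E|e^{-\hat h(Z)}-1|\to0$. If $h\notin H$, then $P(h+B_\delta)/P(B_\delta)\to0$.

The last is the Onsager–Machlup formula, and we recall its proof. By (1.1) and (F1), $Ee^{\hat h(Z)}\le e^{|h|_H^2/2}$ for all $h\in H$. Approximating $\hat h$ by continuous functionals then shows that $\hat h(Z)\to0$ in probability, while $e^{-\hat h(Z)}$ is bounded in $L^2$. For the second assertion, let $\hat v$ be continuous. Then (1.1) and (F1) bound the upper limit of the ratio by $\exp\{|v|_H^2/2-\hat v(h)\}$, whose infimum is 0 when $h\notin H$.

We also note a consequence of (F2). If $R$ takes values in an $r$-dimensional space and $(X,R)$ is centered Gaussian, then

$$\Pr(\|X+R\|<\delta+\eta)\ge\Pr(\|X\|<\delta,\ \|R\|<\eta)\ge c\,\eta^rP(B_\delta),\qquad 0<\eta\le1. \tag{1.2}$$

So a finite-dimensional summand does not affect small-ball exponents of polynomial order.

The parameter set $\Theta$ is a compact subset of an open set $U\subset\mathbb R^k$. We make two assumptions about the model.

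(A1) The map $\theta\mapsto\omega_\theta$ from $U$ to $\Omega$ is one-to-one and twice continuously differentiable, and its derivative $\dot\omega_\theta:\mathbb R^k\to\Omega$ is one-to-one.

(A2) $\int_\Theta w\,d\theta>0$, where $w(\theta)=\exp(-|\omega_\theta|_H^2/2)$ if $\omega_\theta\in H$ and $w(\theta)=0$ otherwise.

After shrinking $U$ we may suppose that, for $\theta,\theta'\in U$ and small $v$,

$$c|\theta-\theta'|\le\|\omega_\theta-\omega_{\theta'}\|\le C|\theta-\theta'|,\qquad \|\omega_{\theta+v}-\omega_\theta-\dot\omega_\theta v\|\le C|v|^2. \tag{1.3}$$

Our examples rely on the following result of Li and Linde (1998) and Lifshits and Simon (2005). On $[0,1]$, let $X$ be fractional Brownian motion of index $\beta\in(0,1)$, or $j$-fold integrated Brownian motion with $\beta=j+\frac12$. Then

$$-\delta^{1/\beta}\log\Pr(\|X\|_q<\delta)\ \text{ has a limit in }(0,\infty)\text{ as }\delta\to0,\qquad 1\le q\le\infty. \tag{1.4}$$

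**II. Priors and posteriors.** Put $M(A)=\{\omega_\theta:\theta\in A\}$ and $M^\delta=M(\Theta)+B_\delta$. The prior that we wish to approximate is $P^\delta=P(\cdot\mid M^\delta)$. We shall find a scale $\ell=\ell(\delta)$ and a positive continuous function $J$ such that

$$\frac{\ell^kP(M(A)+B_\delta)}{P(B_\delta)}\to\int_Aw(\theta)J(\theta)\,d\theta\qquad\text{for every compact }A\subset\Theta. \tag{2.1}$$

Let $\hat P$ be the law of $\omega_\theta$ when $\theta$ has density proportional to $wJ$ on $\Theta$. *Under* (A2), *formula* (2.1) *implies that $P^\delta\to\hat P$ weakly.* Indeed, for closed $F\subset\Omega$ let $A_\eta=\{\theta\in\Theta:\operatorname{dist}(\omega_\theta,F)\le\eta\}$. Then $F\cap M^\delta\subset M(A_\eta)+B_\delta$ for $\delta<\eta$. Letting $\delta$ and then $\eta$ tend to 0 gives $\limsup P^\delta(F)\le\hat P(F)$.

If the likelihood $p(x\mid\omega)$ is bounded and continuous in $\omega$, with positive $\hat P$-integral, the posteriors then converge as well. Section V treats a likelihood that is not continuous for the metric used.

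To establish (2.1), define the *cell* of $\omega$ to be $\{\theta\in U:\|\omega-\omega_\theta\|<\delta\}$, and let $V_\delta(\omega)$ be its volume. By (1.3), cells have diameter at most $C\delta$. The next lemma counts each point of the tube once by dividing by $V_\delta$, a device familiar from Aldous (1989).

LEMMA 1. *Assume* (A1), *and let $\delta\to0$ along a sequence. Suppose that:*

(a) *For each $\theta\in\Theta$, $\ell^{-k}V_\delta(\omega_\theta+Z)$ converges in law to a positive finite variable $V_\theta$ with $E(1/V_\theta)=J(\theta)$.*

(b) *For each $\varepsilon>0$ there are radii $\delta'\ge\delta$, tending to 0, for which* (a) *holds with the same $\ell$, such that $P(B_{\delta'})/P(B_\delta)\to e^\varepsilon$ and eventually $V_{\delta'}\ge c_\varepsilon\ell^k$ on $M^\delta$, with $c_\varepsilon>0$.*

*Then* (2.1) *holds. It remains true with $M(A)+D_\delta$ in the numerator, for any Borel sets $D_\delta\subset B_\delta$ with $Q_\delta(D_\delta)\to1$.*

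PROOF. The set $\{\theta\in A:\omega\in\omega_\theta+D_\delta\}$ lies in the cell of $\omega$. By Fubini's theorem,

$$P(M(A)+D_\delta)\ge\int_Ad\theta\int_{\omega_\theta+D_\delta}\frac{dP}{V_\delta}.$$

The lower bound in (2.1) follows from (1.1), (F4), (a) and Fatou's lemma.

For $\omega\in M(A)+B_\delta$, the $\delta'$-cell of $\omega$ lies in the $C\delta'$-neighborhood $A'$ of $A$. Therefore

$$P(M(A)+B_\delta)\le\int_{A'}d\theta\int_{\omega_\theta+B_{\delta'}}\frac{dP}{\max(V_{\delta'},c_\varepsilon\ell^k)}.$$

Multiply the inner integral by $\ell^k/P(B_{\delta'})$. The result is at most $1/c_\varepsilon$, by (F1). For $\theta\in A$ it converges, by (F4) and (a), to a limit not exceeding $w(\theta)J(\theta)$. Since $A$ is compact, the volume of $A'\setminus A$ tends to 0. The upper limit in (2.1) is thus at most $e^\varepsilon\int_AwJ$, and $\varepsilon$ is arbitrary. □

**III. Smooth norms and Jeffreys' prior.** In this section we put $N(\omega)=\|\omega\|^2$ and assume the following.

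(A3) The norm is uniformly convex, $N$ is twice Fréchet differentiable away from 0, and $N''$ is bounded and uniformly continuous on the unit sphere.

This holds in Hilbert space and in $L^q$, $2\le q<\infty$. Note that $N''$ is homogeneous of degree 0. Define a bilinear form $g_\delta$ and the scale $\ell$ by

$$g_\delta(u,v)=\tfrac12EN''(Z)(u,v),\qquad P(N<\delta^2-\ell^2)=e^{-1}P(N<\delta^2). \tag{3.1}$$

By (F3), $\ell/\delta\to0$.

PROPOSITION 1. *Assume* (A1)–(A3). *Let $\delta\to0$ along a sequence on which $g_\delta$ converges pointwise to a form $g$ with $g(u,u)>0$ for $u\ne0$. Then* (2.1) *holds with*

$$J(\theta)=\pi^{-k/2}(\det G_\theta)^{1/2},\qquad (G_\theta)_{ij}=g(\partial_i\omega_\theta,\partial_j\omega_\theta).$$

The limiting volume is Riemannian even when the norm is not Hilbertian. The corollary identifies it in two cases.

COROLLARY 1. *Assume* (A1) *and* (A2). *In each of the following cases $P^\delta$ converges weakly as $\delta\to0$, and the limiting density of $\theta$ is proportional to*

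$$w(\theta)\,\big(\det[\langle\partial_i\omega_\theta,\partial_j\omega_\theta\rangle]\big)^{1/2}. \tag{3.2}$$

(i) *$\Omega$ is a Hilbert space with inner product $\langle\cdot,\cdot\rangle$.*

(ii) *$\Omega$ is a closed subspace of $L^q([0,1]^d)$, $2<q<\infty$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Moreover $X=Y+R$, where $(Y,R)$ is centered Gaussian, $R$ is finite-dimensional, and $Y$ is stationary under translations modulo 1. Finally, the small-ball exponents of $X$ in $L^1$ and in $L^q$ both have exact order $\delta^{-\alpha}$, for some $\alpha>0$.*

Case (i) places no condition on the covariance. Case (ii) includes Brownian motion, the Brownian bridge and their iterated integrals. This follows from (1.2), (1.4) and the fact that a bridge minus its average is stationary modulo 1. If $\omega$ is observed in Gaussian white noise, the $L^2$ Gram matrix in (3.2) is proportional to the Fisher information.

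The first lemma is the concentration phenomenon of Gromov and Milman (1987), proved as in Arias-de-Reyna, Ball and Villa (1998).

LEMMA 2. *Let the norm be uniformly convex, and let $F$ be uniformly continuous on the unit ball. For each $\eta>0$ there is $a<1$ such that $F(Z/\delta)$ differs from its median by more than $\eta$ with probability at most $4\{P(B_{a\delta})/P(B_\delta)\}^2$.*

PROOF. Let $m$ be the median. The subsets of $B_\delta$ on which $F(\omega/\delta)\le m$ and $F(\omega/\delta)>m+\eta$ are at distance at least $c\delta$. By uniform convexity their midpoints lie in some $B_{a\delta}$ with $a<1$. By (F1) the product of their probabilities is at most $P(B_{a\delta})^2$, and the first has probability at least $P(B_\delta)/2$. The other tail is treated in the same way. □

Applying this to $F(\omega)=\|\omega\|N''(\omega)(u,v)$ and using (F3), we obtain

$$\tfrac12N''(Z)(u,v)-g_\delta(u,v)\to0\quad\text{in probability.} \tag{3.3}$$

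This controls the quadratic term in the expansion of $N$ about $Z$. The constant and linear terms are described by

$$S=\frac{\delta^2-N(Z)}{\ell^2},\qquad \xi(v)=\frac{N'(Z)v}{2\ell}.$$

LEMMA 3. *Under the hypotheses of Proposition 1, $(S,\xi)$ converges in finite-dimensional distributions. In the limit $S$ is standard exponential, and $\xi$ is an independent centered Gaussian field with covariance $g/2$.*

PROOF. By (F1), $\Pr(S>s)$ is log-concave in $s\ge0$. It equals 1 at 0 and $e^{-1}$ at 1. Hence it is at least $e^{-s}$ on $[0,1]$ and at most $e^{-s}$ beyond. So $S$ is tight in $(0,\infty)$.

For $\|v\|\le1$ we have $N(Z-\ell v)\le\delta^2-2\ell^2\xi(v)+C\ell^2$. Anderson's inequality, applied to the ball $\{N<\delta^2-s\ell^2\}$, now gives

$$\Pr\{2|\xi(v)|>s+C\}\le2e^{-s},\qquad s\ge1,\ \|v\|\le1. \tag{3.4}$$

Choose $g$-orthonormal vectors $e_1,e_2,\ldots$ in $H$ with dense span in $\Omega$. By (3.4) and linearity it suffices to identify every subsequential limit of $(S,\xi(e_1),\xi(e_2),\ldots)$.

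Fix such a limit and an integer $n$. Write $z=(\xi(e_1),\ldots,\xi(e_n))$, and let $\nu$ be the limiting law of $(S,z)$. Take $u\in\mathbb R^n$ and $v=\sum u_ie_i$. By (3.3), (A3) and $\ell/\delta\to0$, replacing $Z$ by $Z-\ell v$ changes $(S,z)$ into

$$\tau_u(S,z)=(S+2u\cdot z-|u|^2,\ z-u),$$

up to an error that tends to 0 in probability.

Let $F\ge0$ be continuous with compact support in $(0,\infty)\times\mathbb R^n$. Regarded as a function of $\omega\in\Omega$, $F(S,z)$ vanishes off $B_\delta$. Thus $P(B_\delta)EF(S,z)$ is a $P$-integral over all of $\Omega$. In that integral substitute $\omega-\ell v$ for $\omega$ by means of (1.1), and then discard the part outside $B_\delta$. The density factor $\exp\{\ell\hat v(Z)-\ell^2|v|_H^2/2\}$ tends to 1 in probability. In the limit we obtain

$$\int F\,d\nu\ge\int F\circ\tau_u\,d\nu.$$

Use the coordinates $(T,z)$, where $T=S+|z|^2$. Then $\tau_u$ fixes $T$ and translates $z$. The inequalities for $u$ and $-u$ show that $\nu$ gives equal mass to any two subsets of $\{|z|^2<T\}$ that are $z$-translates of each other. Hence, given $T$, the vector $z$ is uniform on the ball of radius $T^{1/2}$.

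Adjoin two coordinates $S^{1/2}\cos\vartheta$ and $S^{1/2}\sin\vartheta$, with an independent uniform angle $\vartheta$. The uniform law on a sphere in $\mathbb R^{n+2}$ projects to the uniform law on a ball in $\mathbb R^n$, so the enlarged vector is spherically symmetric. This holds for every $n$. By Schoenberg's theorem (see Kingman, 1972), the infinite sequence is a scale mixture of independent standard normal variables.

In particular $S$ is a mixture of exponentials, and its survival function is continuous and log-convex. As a limit of log-concave functions it is also log-concave, and it equals $e^{-1}$ at 1. It is therefore $e^{-s}$. The mixing law is then degenerate, and the normal variables have variance $\frac12$. □

PROOF OF PROPOSITION 1. We verify the conditions of Lemma 1. Fix $\theta\in\Theta$ and put

$$\tilde f(u)=\frac{N(Z+\omega_\theta-\omega_{\theta+\ell u})-\delta^2}{\ell^2},\qquad f(u)=\frac{N(Z-\ell\dot\omega_\theta u)-\delta^2}{\ell^2}.$$

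Then $\ell^{-k}V_\delta(\omega_\theta+Z)$ is the volume of $\{\tilde f<0\}$. This set lies in $\{|u|\le C\delta/\ell\}$, where (1.3) gives $|\tilde f-f|\le C\delta|u|^2$.

Write $\zeta_i=\xi(\partial_i\omega_\theta)$ and $G=G_\theta$. By (3.3) and (A3), uniformly on compact sets,

$$f(u)=-S-2u\cdot\zeta+u^{\mathsf T}Gu+o_P(1).$$

Moreover, for a small fixed $\eta$, the Hessian of $f$ is at least $G$ throughout $\{|u|\le\eta\delta/\ell\}$, with probability tending to 1. Since $f$ is convex everywhere, Taylor's formula then gives $f(u)\ge-S-2u\cdot\zeta+c|u|^2$ on all of $\{|u|\le C\delta/\ell\}$. Hence the set $\{\tilde f<0\}$ is bounded in probability.

Its volume therefore converges in law to that of the ellipsoid

$$\{u:(u-G^{-1}\zeta)^{\mathsf T}G(u-G^{-1}\zeta)<T\},\qquad T=S+\zeta^{\mathsf T}G^{-1}\zeta,$$

where $(S,\zeta)$ has the limiting law in Lemma 3. Here $T$ is gamma with shape $1+k/2$, so $ET^{-k/2}=1/\Gamma(1+k/2)$. The ellipsoid has volume $(\pi T)^{k/2}(\det G)^{-1/2}/\Gamma(1+k/2)$. This proves (a).

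For (b), define $\delta'$ by $P(B_{\delta'})=e^\varepsilon P(B_\delta)$. Since $Q_\delta\le e^\varepsilon Q_{\delta'}$, (3.3) shows that $g_{\delta'}\to g$. Thus Lemma 3 and (a) hold for $\delta'$ with its own scale $\ell'$. The exponential limit in Lemma 3, together with (3.1), gives

$$(\delta'^2-\delta^2)/\ell'^2\to\varepsilon,\qquad(\delta'^2-\delta^2+\ell^2)/\ell'^2\to1+\varepsilon.$$

In particular $\ell'/\ell\to1$.

Finally let $\omega\in M^\delta$. For small $\delta$ the function $N(\omega-\omega_\theta)$ attains its minimum over $U$ at a point $\theta^*$ within $C\delta$ of $\Theta$. Its gradient vanishes there, so (A3) and (1.3) give $N(\omega-\omega_\theta)<\delta^2+C|\theta-\theta^*|^2$ near $\theta^*$. The $\delta'$-cell of $\omega$ therefore contains a ball of radius $c\varepsilon^{1/2}\ell$. □

PROOF OF COROLLARY 1. In case (i), $g_\delta$ is the inner product for every $\delta$. In case (ii), for $\|\omega\|=1$,

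$$\tfrac12N''(\omega)(u,u)=(q-1)F_u(\omega)-(q-2)\Big(\int|\omega|^{q-2}\omega u\Big)^2,\qquad F_u(\omega)=\int|\omega|^{q-2}u^2.$$

The integral in parentheses is odd in $\omega$. Its value at $Z/\delta$ has median 0 and tends to 0 in probability by Lemma 2.

To evaluate $F_u$, put $\eta=\delta^{2+\alpha}$. We compare conditioning on $\{\|X\|<\delta\}$ with conditioning on $\{\|Y\|<\delta+\eta\}$. Both events contain $D=\{\|X\|<\delta,\|R\|<\eta\}$. Convexity of $\phi$ gives $\phi(\delta)-\phi(\delta+2\eta)\le4\eta\phi(\delta/2)/\delta\to0$. Applying (1.2) to $X$ and to $Y$, we find that $D$ has probability at least $\delta^C$ under either conditioning.

The small-ball exponents of $X$ and $Y$ are convex and of exact order $\delta^{-\alpha}$. For a large fixed $\lambda$,

$$\phi(a\delta)-\phi(\delta)\ge\frac{1-a}{\lambda-1}\{\phi(\delta)-\phi(\lambda\delta)\}\ge c\delta^{-\alpha},$$

and likewise for $Y$. So the exceptional probabilities in Lemma 2 are $o(\delta^C)$. Hence $D$ contains outcomes at which $F_u(X/\delta)$ and $F_u(Y/(\delta+\eta))$ are both within $o(1)$ of their conditional medians. On $D$ these two quantities differ by $o(1)$. Their conditional medians, and so their conditional means, therefore differ by $o(1)$.

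By stationarity the second mean is $a_\delta\int u^2$, where $a_\delta\le1$ does not depend on $u$. The assumption on the $L^1$ exponent gives $\Pr(\|Z\|_1<c\delta)\to0$ for small $c$. Since $\|Z\|_q<\delta$, Hölder's inequality then bounds $F_1(Z/\delta)$ away from 0 with probability tending to 1. Thus $\liminf a_\delta>0$.

Every sequence $\delta\to0$ consequently has a subsequence on which $g_\delta$ tends to a positive multiple of the $L^2$ inner product. Proposition 1 applies along it, and the multiple cancels on normalization. □

**IV. The uniform norm.** Now let $\Omega$ consist of the continuous functions on $[0,1]^d$ that vanish on a given closed set, possibly empty, with the uniform norm. We assume that the process has a spatially homogeneous small-ball constant.

(A4) There are $\alpha,b>0$ such that $-\delta^\alpha\log\Pr(\sup_I|X|<\delta)\to b\operatorname{vol}(I)$ for every closed cube $I\subset[0,1]^d$ of positive volume.

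The processes in (1.4) satisfy (A4) with $\alpha=1/\beta$. Indeed they are self-similar, and on any subinterval each is a time-shifted copy of itself plus a random polynomial of fixed degree, which (1.2) lets us ignore. Their finite-dimensional Gaussian perturbations satisfy (A4) as well.

PROPOSITION 2. *Assume* (A1), (A2) *and* (A4). *Then* (2.1) *holds as $\delta\to0$, with $\ell=\delta^{1+\alpha}/(\alpha b)$ and*

$$J(\theta)=\frac1{2^kk!}\int\cdots\int\big|\det[\partial_i\omega_\theta(t_j)]\big|\,dt_1\cdots dt_k. \tag{4.1}$$

Assumption (A4) concerns only logarithms of probabilities, whereas (2.1) concerns their ratios. The following lemma bridges the gap without a Markov property. It uses the principle, familiar in statistical mechanics, that convexity allows one to differentiate a limit.

LEMMA 4. *Assume* (A4). *Let $a_+,a_-$ be continuous, with $a_+-a_-\in\Omega$, and put $a=(a_++a_-)/2$. Then*

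$$\frac{\Pr(-\delta+\ell a_-<X<\delta-\ell a_+\text{ everywhere})}{P(B_\delta)}\to\exp\Big(-\int a\Big).$$

PROOF. Partition $[0,1]^d$ into small cubes and apply (F2) and (A4). On refining the partition we get, for every positive continuous $f$,

$$\limsup\,-\delta^\alpha\log\Pr(|X|<\delta f)\le b\int f^{-\alpha}. \tag{4.2}$$

For small $|s|$ put

$$\Phi_\delta(s)=-b^{-1}\delta^\alpha\log\Pr\{-\delta(1-sa_-)<X<\delta(1-sa_+)\}.$$

This is convex in $s$ by (F1). Given $s$ and a small $\eta>0$, choose $h\in H$ within $\eta$ of $s(a_--a_+)/2$. The band in the last display contains $\delta h+\{|\omega|<\delta(1-sa-\eta)\}$. By (1.1) and (4.2), and on letting $\eta\to0$,

$$\limsup\Phi_\delta(s)\le\Phi(s):=\int(1-sa)^{-\alpha}.$$

Also $\Phi_\delta(0)\to1=\Phi(0)$.

Let $s_\delta=\ell/\delta$. For fixed small $s>0$ and all small $\delta$, convexity gives

$$\frac{\Phi_\delta(0)-\Phi_\delta(-s)}s\le\frac{\Phi_\delta(s_\delta)-\Phi_\delta(0)}{s_\delta}\le\frac{\Phi_\delta(s)-\Phi_\delta(0)}s.$$

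Let $\delta\to0$ and then $s\to0$. The middle term converges to $\Phi'(0)=\alpha\int a$. It equals $-\alpha$ times the logarithm of the ratio in the lemma. □

PROOF OF PROPOSITION 2. Fix $\theta\in\Theta$, let $v(t)\in\mathbb R^k$ have coordinates $\partial_i\omega_\theta(t)$, and put

$$\tilde f(u)=\frac{\|Z+\omega_\theta-\omega_{\theta+\ell u}\|-\delta}\ell,\qquad f(u)=\frac{\|Z-\ell\,u\cdot v\|-\delta}\ell.$$

The rescaled cell $K_\delta=\{\tilde f<0\}$ lies in $\{|u|\le C\delta/\ell\}$, and there $|\tilde f-f|\le C\delta|u|$.

Take points $u_1,\ldots,u_n$ and real numbers $c_1,\ldots,c_n$, and set $u_0=0$, $c_0=0$. The functions $a_\pm=\max_{0\le i\le n}(\mp u_i\cdot v-c_i)$ agree wherever $v$ vanishes, so Lemma 4 applies. It gives

$$\Pr\{f(u_i)<c_i\text{ for all }i\}\to\exp\Big\{-\tfrac12\int(a_++a_-)\Big\}. \tag{4.3}$$

The limit is continuous in the $c_i$. Consequently

$$\Pr(u_1,\ldots,u_n\in K_\delta)\to\exp\Big\{-\tfrac12\int\big(\max_{0\le i\le n}u_i\cdot v-\min_{0\le i\le n}u_i\cdot v\big)\Big\}. \tag{4.4}$$

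Consider a Poisson process of points $(t,s)$ in $[0,1]^d\times\mathbb R$ with intensity $\frac12\,dt\,ds$. The hyperplanes $\{u:u\cdot v(t)=s\}$ form a stationary tessellation of $\mathbb R^k$. Its cells are bounded, because the vectors $v(t)$ span $\mathbb R^k$. If $K$ is the cell containing 0, the right side of (4.4) is $\Pr(u_1,\ldots,u_n\in K)$. Integrating (4.4) shows that every moment of $\operatorname{vol}(K_\delta\cap\{|u|\le\rho\})$ converges to the corresponding moment for $K$. These variables are bounded, so they converge in law.

To remove the truncation, choose $c>0$ with $\int|u\cdot v|\ge4c|u|$ for all $u$. By (4.3),

$$\lim\Pr\{f(u)<2c|u|\}=\exp\Big\{-\tfrac12\int(|u\cdot v|-2c|u|)^+\Big\}\le e^{-c|u|}.$$

The function $f$ has a fixed Lipschitz constant. A net on the sphere $|u|=\rho$, of cardinality independent of $\rho$, therefore shows that $f\ge c\rho$ on that sphere, except with limiting probability at most $Ce^{-c\rho}$. Since $f$ is convex and $f(0)<0$, it follows on the same event that $f(u)\ge c|u|$ for $|u|\ge\rho$. For small $\delta$ this forces $K_\delta\subset\{|u|\le\rho\}$. Hence $\operatorname{vol}(K_\delta)\to\operatorname{vol}(K)$ in law.

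It remains to compute $E[1/\operatorname{vol}(K)]$, which is classical (Schneider and Weil, 2008, Chapters 4 and 10). By stationarity it is the mean number of cells per unit volume. In a generic direction, each cell has one lowest vertex and each vertex is lowest for exactly one cell. So we may count vertices instead. Given $t_1,\ldots,t_k$, the values $(s_1,\ldots,s_k)$ whose hyperplanes meet in a fixed unit cube fill a volume $|\det[v(t_1),\ldots,v(t_k)]|$. The expected number of vertices in the cube is therefore (4.1). This proves (a) of Lemma 1.

For (b) take $\delta'=\delta+\varepsilon\ell$, whose scale is asymptotic to $\ell$. Lemma 4 with $a_\pm=-\varepsilon$ gives $P(B_{\delta'})/P(B_\delta)\to e^\varepsilon$. By (1.3), the $\delta'$-cell of any point of $M^\delta$ contains a ball of radius $\varepsilon\ell/C$. □

**V. Priors on densities.** We now take independent observations from a density $p$ on $[0,1]$. Let $W$ be Brownian motion and fix $L>1$. The prior $\Pi$ is the law of $p=1+W-\int_0^1W$, conditioned on $0<p<L$.

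Let $\{p_\theta\}$ be a family of densities satisfying (A1) in $C[0,1]$, with $\Theta$ of positive volume. Suppose that $0<p_\theta<L$ and that each $p_\theta$ is absolutely continuous with square-integrable derivative. Write $F_\theta$ for the distribution functions, and put

$$w(\theta)=\exp\Big\{-\tfrac12\int(\partial_tp_\theta)^2dt\Big\}.$$

Each metric below induces weak convergence on these distributions. As Krasker emphasized, the likelihood $\prod p(x_i)$ is discontinuous in that topology.

PROPOSITION 3. *Let $\Pi^\delta$ be $\Pi$ conditioned on lying within distance $\delta$ of $\{p_\theta:\theta\in\Theta\}$. Regard it as a law on $C[0,1]$, and let $\delta\to0$.*

(i) *For the $L^q$ distance between distribution functions, $2\le q<\infty$, $\Pi^\delta$ converges weakly to the parametric prior with density proportional to $w(\theta)(\det[\int\partial_iF_\theta\,\partial_jF_\theta\,dt])^{1/2}$.*

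(ii) *For the Kolmogorov distance, $\Pi^\delta$ converges weakly to the parametric prior with density proportional to $w(\theta)\int|\det[\partial_iF_\theta(t_j)]|\,dt_1\cdots dt_k$.*

(iii) *For the Prohorov distance, let $\Theta^*$ be the set of minimizers of $\int p_\theta^{-2/3}dt$ on $\Theta$. Then $\Pi^\delta$ gives probability tending to 1 to every neighborhood of $\{p_\theta:\theta\in\Theta^*\}$.*

*For every fixed sample, the posteriors in* (i) *and* (ii) *converge weakly to the corresponding parametric posteriors, and those in* (iii) *concentrate on $\{p_\theta:\theta\in\Theta^*\}$.*

The integral in (ii) is the mean under $p_\theta$ of $|\det[\partial_iF_\theta(x_j)/p_\theta(x_j)]|$. This is the summand in the uniform-norm fiducial Jacobian of Hannig et al. (2016).

In (iii), suppose that the model contains the uniform density. By Jensen's inequality the limit is then a point mass there, which no sample can move. So metrics with the same topology can express very different beliefs about a model being nearly right.

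PROOF. Put $Y(t)=\int_0^tW$ and $X(t)=Y(t)-tY(1)$. Before conditioning on $0<p<L$, the integral of $p$ is $F(t)=t+X(t)$. The model is $\omega_\theta(t)=F_\theta(t)-t$, and $|\omega_\theta|_H^2=\int(\partial_tp_\theta)^2$. In the uniform norm, the support of $X$ consists of the continuous functions vanishing at 0 and 1. By (1.2) and (1.4), Corollary 1 and Proposition 2 apply with $\alpha=2/3$. They give the limits in (i) and (ii) for the law of $F$.

To pass to densities, fix $\eta>0$. Consider the functions whose derivative oscillates by at most $\eta$ on every interval of length $\tau$. They form a symmetric convex set whose $P$-probability tends to 1 as $\tau\to0$. By (F2) its $Q_\delta$-probability is at least as large. A member of this set with $\|\omega'\|_\infty>2\eta$ has $\|\omega\|_1\ge\eta\tau^2/4$, and so lies outside $B_\delta$ for small $\delta$. Hence $\|Z'\|_\infty\to0$ in probability.

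By the last assertion of Lemma 1, the uniform distance from $p$ to the compact set $\{p_\theta:\theta\in\Theta\}$ then tends to 0 in $P^\delta$-probability. Thus the restriction $0<p<L$ is asymptotically inactive, and the convergence holds in $C[0,1]$. This proves (i) and (ii).

For (iii) we first observe that, for positive continuous $f$,

$$-\delta^{2/3}\log\Pr(|X|<\delta f)\to b\int f^{-2/3}. \tag{5.1}$$

One inequality is (4.2). For the other, divide $[0,1]$ into $n$ equal intervals $I$. Given the past, $Y$ on the next interval is a linear function plus an independent copy of $Y$. Anderson's inequality gives

$$\Pr(|Y|<\delta f)\le\prod_I\Pr\Big(\sup_{[0,1/n]}|Y|<\delta\max_If\Big).$$

Apply (A4), let $n\to\infty$, and use (1.2) to pass from $Y$ to $X$.

Write $\mathcal I(\theta)=\int p_\theta^{-2/3}$. For nonempty compact $A\subset\Theta$, let $T_\delta(A)$ be the Prohorov $\delta$-neighborhood of $\{p_\theta:\theta\in A\}$. We claim that

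$$-\delta^{2/3}\log\Pi(T_\delta(A))\to b\min_A\mathcal I. \tag{5.2}$$

Fix $\theta\in A$ and a small $\eta>0$. Suppose that $|F-F_\theta|<(1-2\eta)\delta p_\theta$ and $\|p-p_\theta\|_\infty<\eta$. Then $0<p<L$, and for small $\delta$,

$$F_\theta(t-(1-\eta)\delta)\le F(t)\le F_\theta(t+(1-\eta)\delta)\quad\text{for all }t.$$

The quantile coupling shows that $p\in T_\delta(A)$. By (1.1) and (F2), the event just described has probability at least $c\Pr\{|X|<(1-2\eta)\delta p_\theta\}$. With (5.1), this gives the required lower bound on $\Pi(T_\delta(A))$.

Conversely, suppose that $0<p<L$ and that $p$ is within Prohorov distance $\delta$ of some $p_\theta$, $\theta\in A$. By Strassen's (1965) theorem there is a coupling $(x,y)$ of $p$ and $p_\theta$ for which $D=\{|x-y|>\delta\}$ has probability at most $\delta$. Put

$$r(t)=\Pr(x\le t,\ D)-\Pr(y\le t,\ D).$$

This function is $L$-Lipschitz, vanishes at 0 and 1, and has variation at most $2\delta$. Also $F(t)-F_\theta(t)-r(t)$ lies between $-\Pr(t-\delta\le y\le t)$ and $\Pr(t<y\le t+\delta)$. For small $\delta$ we therefore have

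$$|F-F_\theta-r|\le\delta(p_\theta+\eta).$$

Each such $r$ is within $\eta\delta/4$ of a step function with $O(1/\eta)$ jumps, whose locations and values lie on grids of mesh $c\eta\delta$. Hence the functions $F_\theta+r$ have a uniform $\eta\delta$-net of size at most $\delta^{-C}$, where $C$ depends on $\eta$.

Cover $A$ by finitely many sets on which $p_\theta\le p_{\theta_j}+\eta$, with $\theta_j\in A$. Anderson's inequality and $\Pi\le CP$ now yield

$$\Pi(T_\delta(A))\le C\delta^{-C}\max_j\Pr\{|X|<\delta(p_{\theta_j}+4\eta)\}.$$

Apply (5.1) and let $\eta\to0$. This proves (5.2).

Taking $A=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta^*)\ge\eta\}$ in (5.2), when this set is nonempty, we see that $\Pi^\delta(T_\delta(A))\to0$. It remains to replace Prohorov closeness by uniform closeness of densities. The coupling above gives $\|F-F_\theta\|_\infty\le C\delta$. If also $\|p-p_\theta\|_\infty>\eta$, then for small $\delta$ the path $W$ oscillates by at least $\eta/4$ on an interval of length $C\delta/\eta$. This has probability at most $e^{-c/\delta}$, which by (5.2) is negligible compared with $\Pi(T_\delta(\Theta))$. Thus (iii) holds.

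Finally, $\prod p(x_i)$ is bounded on $\{0<p<L\}$, continuous in the uniform norm, and bounded away from 0 near the model. The assertions about posteriors follow from Bayes' rule. □

## REFERENCES

AIRAULT, H. and MALLIAVIN, P. (1988). Intégration géométrique sur l'espace de Wiener. *Bull. Sci. Math.* **112** 3–52.

ALDOUS, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer, New York.

ARIAS-DE-REYNA, J., BALL, K. and VILLA, R. (1998). Concentration of the distances in finite dimensional normed spaces. *Mathematika* **45** 245–252.

BOGACHEV, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence.

BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

BORELL, C. (1977). A note on Gauss measures which agree on small balls. *Ann. Inst. H. Poincaré B* **13** 231–238.

CORDERO-ERAUSQUIN, D., FRADELIZI, M. and MAUREY, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

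DASHTI, M., LAW, K. J. H., STUART, A. M. and VOSS, J. (2013). MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* **29** 095017.

DAWID, A. P. and LAURITZEN, S. L. (2001). Compatible prior distributions. In *Bayesian Methods with Applications to Science, Policy and Official Statistics* 109–118. Ed. E. I. George. Eurostat, Luxembourg.

GROMOV, M. and MILMAN, V. D. (1987). Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. *Compositio Math.* **62** 263–282.

HANNIG, J., IYER, H., LAI, R. C. S. and LEE, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* **111** 1346–1361.

KINGMAN, J. F. C. (1972). On random sequences with spherical symmetry. *Biometrika* **59** 492–494.

KRASKER, W. S. (1984). A note on selecting parametric models in Bayesian inference. *Ann. Statist.* **12** 751–757.

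LI, W. V. and LINDE, W. (1998). Existence of small ball constants for fractional Brownian motions. *C. R. Acad. Sci. Paris Sér. I* **326** 1329–1334.

LIFSHITS, M. and SIMON, T. (2005). Small deviations for fractional stable processes. *Ann. Inst. H. Poincaré Probab. Statist.* **41** 725–752.

PREISS, D., RISS, E. and TIŠER, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.* **23** 2439–2466.

ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

SCHNEIDER, R. and WEIL, W. (2008). *Stochastic and Integral Geometry.* Springer, Berlin.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

TAYLOR, J. E. and VADLAMANI, S. (2013). Random fields and the geometry of Wiener space. *Ann. Probab.* **41** 2724–2754.

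WEYL, H. (1939). On the volume of tubes. *Amer. J. Math.* **61** 461–472.
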